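# A Quadratic Kernel for Distance-1 Independent Unlabeled Multi-Agent Pathfinding on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distance-$r$ Independent Unlabeled Multi-Agent Pathfinding, $n$ identical agents move simultaneously on a graph of maximum degree $\Delta$ and must never come within distance $r$ of each other. For $r=1$, Suzuki, Tamura, and Okumura reduce the feasibility question to a kernel with $\Delta^{O(n)}n$ vertices, or $O(n^3)$ vertices on induced grid graphs. We improve these bounds to $O(\Delta^3n^2)$ and $O(n^2)$, and we decide feasibility in linear time plus $\Delta^{O(n)}$. Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, we also prove two limits for a sufficiently large constant $\Delta$: *(i)* for $r=1$, no kernel has $O(n^{2-\varepsilon})$ bits, and *(ii)* for each fixed $r\ge2$, no polynomial kernel exists.

## 1 Introduction

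*Multi-Agent Pathfinding (MAPF)* asks for collision-free routes for a team of agents on a graph. In its *unlabeled* form, any agent may take any target. Since physical robots need clearance, Suzuki, Tamura, and Okumura (2026) introduced Distance-$r$ Independent Unlabeled MAPF ($r$IUMAPF), where all pairwise distances must exceed $r$. Feasibility is PSPACE-complete already for $r=1$ (Křišťan and Svoboda 2025).

When a few agents operate on a large map, it is natural to shrink the map first. The main compression theorem of Suzuki et al. does this for GMAPF, a generalization of 1IUMAPF. It produces an equivalent instance, or *kernel*, with $\Delta^{O(n)}n$ vertices. On induced grid graphs the bound is $O(n^3)$. To our knowledge, these are the best bounds known. Their rule needs a vertex at distance $\Omega(n)$ from all starts and targets, so it can leave exponentially large graphs untouched.

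We replace the exponential bound by a polynomial one and show that its exponent in $n$ is conditionally optimal.

*(i)* We give a linear-time kernelization for GMAPF with $O(\Delta^3n^2)$ vertices, hence $O(n^2)$ on grids. Its proof also yields a decision algorithm running in linear time plus $\Delta^{O(n)}$. Exhaustive search on the earlier kernel takes $\Delta^{O(n^2)}$ time.

*(ii)* We prove two lower bounds, assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. On graphs of maximum degree at most 49, 1IUMAPF cannot be compressed to $O(n^{2-\varepsilon})$ bits, while our kernel needs $O(n^2\log n)$. For each fixed $r\ge2$, there is no polynomial kernel even at bounded degree. The second construction also shows that the rule sketched by Suzuki et al. for $r\ge2$ can change the answer.

All results concern feasibility, not makespan. We give definitions, related work, the compression algorithm, and the lower bounds in this order. The appendix contains complete proofs.

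## 2 Preliminaries

**Notation.** Input graphs $G=(V,E)$ are finite, simple, undirected, and connected. For $Z\subseteq V$, let $N_k[Z]$ be the set of vertices within distance $k$ of $Z$. Put $N[Z]=N_1[Z]$ and $N(Z)=N[Z]\setminus Z$. We write $[i,j]=\{i,\dots,j\}$, and $A+v$ or $A-v$ for adding or removing one element.

**Problem Definition.** A *configuration* lists the positions of the agents. In a *step*, each agent waits or moves to a neighbor. A *plan* is a sequence of steps through configurations whose pairwise distances all exceed $r$. Given such configurations $S,T\subseteq V$ of size $n$, $r$IUMAPF asks whether $T$ is *reachable* from $S$ by a plan. We put $U=S\cup T$.

In GMAPF, each vertex is a *planet* or a *black hole*, and $N[U]$ contains only planets. Two planets *conflict* if they are equal or adjacent. A black hole conflicts with nothing and may hold many agents. Configurations must be conflict-free. Without black holes, this is 1IUMAPF. Throughout, $\Delta\ge3$ is an upper bound on the degrees of the planets.

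Plans can be reversed, concatenated, and restricted to any subset of the agents. Contracting a vertex set into a black hole maps plans to plans.

**Kernels.** A *compression* is a polynomial-time map from instances to strings, of length bounded in terms of the parameters, such that the string determines the answer. A *kernelization* is a compression that outputs an equivalent instance of the same problem. A reduction rule is *safe* if it preserves the answer.

## 3 Related work

**Token Sliding** (Hearn and Demaine 2005) is 1IUMAPF with only one agent moving per step. Bartier, Bousquet, and Mouawad (2023) introduced black holes to show that it is fixed-parameter tractable in $\Delta+n$. Suzuki et al. (2026) adapted this method to simultaneous moves, and their kernel applies to both models.

The closest polynomial bound is due to Bartier et al. (2021). For Token Sliding on *bipartite* graphs, they obtain a kernel with $O(\Delta^5n^2)$ vertices and running time $O^*(n^{2n}\Delta^{5n})$. We reuse two ideas from that work: storing agents at pairwise distance at least three, and undoing auxiliary moves after one agent has left. Our Theorems 1–3 also hold for Token Sliding, so we improve both of their bounds and remove bipartiteness. Recent linear kernels for sparse graphs concern tokens that may jump (Bousquet and Cranston 2025; Bousquet, De Meyer, and Pierron 2026).

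**Lower Bounds.** For $r\ge2$ we use AND-composition (Drucker 2015; Bodlaender, Jansen, and Kratsch 2014). For $r=1$ we combine graphs that are hard to pebble (Paul, Tarjan, and Celoni 1977) with witness isolation (Valiant and Vazirani 1986). The strategy of excluding candidates for a unique satisfying assignment is inspired by Sivakumar (1999).

## 4 Compression Algorithm

We measure a region by how many agents it can store, rather than by its depth.

**Pockets and spots.** For each component $C$ of $G-N[U]$, fix a multiset $X_C$ of *spots* as follows.

- If $C$ contains a black hole, $X_C$ consists of $n$ copies of one black hole of $C$.
- Otherwise, $X_C$ is any maximal subset of $C\setminus N_2[U]$ whose members have pairwise disjoint closed neighborhoods.

The *capacity* of $C$ is $\operatorname{cap}(C)=|X_C|$. We call $C$ a *pocket* if its capacity is positive. An agent on a spot is *parked*, and a pocket is *full* if all its spots are taken.

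### 4.1 Kernelization for GMAPF

Call a vertex $w\in N(U)$ *heavy* if the pockets adjacent to $w$ have total capacity at least $n$. Call a pocket $C$ *redundant* if every vertex of $N(C)$ is heavy.

**Reduction rule 1.** Contract each redundant pocket into its own black hole.

A redundant pocket may be small, so the rule can increase capacities. To see why this is harmless, we park agents by a procedure similar to the augmenting-path method for matchings. When it stops, the unparked agents are confined together with some full pockets of total capacity less than $n$. None of these pockets is redundant. For every other pocket, only its neighborhood and its number of parked agents affect the answer.

**Lemma 1.** *Contracting any collection of redundant pockets, each into its own black hole, is safe.*

Every remaining pocket has a neighbor that is not heavy. This bounds the size of the result.

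**Theorem 1.** *GMAPF has a kernel with at most $2\Delta(\Delta^2+1)n^2$ vertices, computable in linear time. In polynomial time, one can also obtain an equivalent 1IUMAPF instance with $O(\Delta^3n^2)$ vertices and maximum degree at most $\Delta$.*

Setting $\Delta=4$ gives the following.

**Corollary 1.** *On induced grid graphs, GMAPF has a kernel with at most $136n^2$ vertices. The output need not be a grid.*

The parking procedure only searches subgraphs with $O(\Delta^2n)$ vertices, which leads to a single-exponential algorithm.

**Theorem 2.** *GMAPF can be decided in time $O(|V|+|E|)+\Delta^{O(n)}$.*

## 5 Limits of Compression

For constant $\Delta$, Theorem 1 yields $O(n^2\log n)$ bits. The algorithm of Theorem 2 searches only subgraphs of linear size, which might suggest that a linear kernel exists. The obstacle is that finding the relevant subgraph is hard.

**Theorem 3.** *Let $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, 1IUMAPF on graphs of maximum degree at most $49$ has no compression to $O(n^{2-\varepsilon})$ bits.*

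The proof stores the rows of a $t\times t$ table in $t$ initially empty regions and uses only slightly more than $t$ agents. The answer is the table entry addressed by the unique solution of a circuit. A subquadratic compression must give the same output for two different tables, and this certifies that certain addresses are wrong.

**The Distance-$r$ variant.** For $r=1$, an agent can step into a pocket while the other agents step back. For $r\ge2$, a graph can instead force all agents to travel together.

**Theorem 4.** *There is a constant $\Delta_0$ with the following property. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, for no fixed $r\ge2$ does $r$IUMAPF on graphs of maximum degree at most $\Delta_0$ have a compression of size polynomial in $n$.*

For general $r$, Suzuki et al. sketch a rule that contracts a component outside the neighborhood of $U$ if it contains a vertex at distance at least $(r+1)(n+2)-1$ from $U$. Distances between agents are then measured through planets only.

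**Proposition 1.** *For every $r\ge2$, this rule turns some NO-instance into a YES-instance.*

This does not affect their results for $r=1$. It also does not exclude obtaining their bound $\Delta^{O(rn)}n$ by another rule.

## 6 Conclusion

For large constant degree, the optimal kernel size of 1IUMAPF has exponent two, and no polynomial kernel exists for $r\ge2$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. We leave open the best dependence on $\Delta$, and whether grids allow subquadratic kernels.

# Appendix

## A Omitted proofs in Section 4

For a family $\mathcal F$ of pockets, let $X_{\mathcal F}$ be its spots and $\operatorname{cap}(\mathcal F)=|X_{\mathcal F}|$. Pockets not in $\mathcal F$ are *outer*. Define
$$W_{\mathcal F}=V\setminus\bigcup_{C\text{ outer}}C,\qquad D_{\mathcal F}=\bigcup_{C\text{ outer}}N(C)\subseteq N(U).$$
The vertices of $D_{\mathcal F}$ are the *doors*. We use three facts throughout.

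- A parked agent conflicts with no vertex outside its pocket, since a spot is a black hole or has all its neighbors in its pocket.
- No vertex of $W_{\mathcal F}\setminus D_{\mathcal F}$ is adjacent to an outer pocket.
- By maximality, a component $C$ of $G-N[U]$ without black holes lies in $N_2[U\cup X_C]$.

In particular, if no pocket of $\mathcal F$ contains a black hole, then
$$|W_{\mathcal F}|\le(\Delta^2+1)\bigl(2n+\operatorname{cap}(\mathcal F)\bigr).\tag{1}$$
At most $2n\Delta^2$ edges leave $N[U]$, so there are at most that many pockets.

### A.1 Parking

**Observation 1.** *Mark some vertices of a connected graph, and allow a mark to move to an unmarked neighbor. Then every marked set of the same size is reachable.*

Indeed, the transpositions along edges generate all permutations. Each of them either fixes the marked set or performs a legal move.

The next lemma is a variant of Lemma 7 in the arXiv version of Bartier et al. (2021).

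**Lemma 2.** *Let $C$ be a pocket.*

*(a) For each $v\in C$, there are a spot $x(v)$ and a path in $C$ from $v$ to $x(v)$ that conflicts with no other spot.*

*(b) If all agents in $N[C]$ are parked, they can move within $C$ to any equally large set of its spots.*

*Proof.* Both claims are immediate if the spots are copies of a black hole. Otherwise, let $x(v)$ be a spot nearest to $v$ in $G[C]$, and take a shortest path to it. Then $x(v)$ is a nearest spot for every vertex $p$ of the path. If $p$ conflicts with a spot $y$, it therefore lies in $N[y]\cap N[x(v)]$, so $y=x(v)$. This proves (a).

For (b), join the spots $x(v)$ and $x(v')$ whenever $vv'$ is an edge of $C$. The resulting graph on $X_C$ is connected. By (a), an agent can walk from its spot to a vacant spot joined to it while all others wait. Apply Observation 1. ∎

Let $A\subseteq W_{\mathcal F}\setminus D_{\mathcal F}$ be a configuration. An *escape* from $(\mathcal F,A)$ is a plan for the agents of $A$ alone whose last configuration, and no earlier one, contains a door. It *leads to* an outer pocket $C$ if its last configuration meets $N(C)$. Every escape stays in $W_{\mathcal F}$.

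**Lemma 3.** *Let $Q$ consist of $A$ and agents parked in outer pockets. Suppose an escape brings the agent starting on $u\in A$ to $N(C)$, where $C$ is outer and has a vacant spot $y$. Then $Q-u+y$ is reachable from $Q$.*

*Proof.* Call this agent $a$, and let $v\in C$ be adjacent to its final position. First vacate $x(v)$ by Lemma 2(b). Then run the escape, which the parked agents do not obstruct.

In the next step, move $a$ to $v$ while all other agents of $A$ undo their last step. These agents are now in $W_{\mathcal F}\setminus D_{\mathcal F}$, so the configuration is conflict-free. Let $a$ walk to $x(v)$, and let the others retrace the rest of the escape. Finally, rearrange $C$ by Lemma 2(b). ∎

### A.2 Normal forms

A *normal form* of $S$ is a pair $(Q,\mathcal F)$ of the following kind. The configuration $Q$ is reachable from $S$ and consists of a set $S'\subseteq S$ and parked agents. The family $\mathcal F=\{C_1,\dots,C_k\}$ consists of pockets that are full in $Q$. With $\mathcal F_i=\{C_1,\dots,C_i\}$ and $A_i=S'\cup X_{\mathcal F_i}$, we require:

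- **(N1)** For each $i\in[1,k]$, some escape from $(\mathcal F_{i-1},A_{i-1})$ leads to $C_i$.
- **(N2)** There is no escape from $(\mathcal F,A_k)$.

We call $A_k$ the *core*. If $k\ge1$, then (N1) forces $S'\ne\emptyset$. Since the pockets of $\mathcal F$ are full, it follows, even without (N2), that
$$\operatorname{cap}(\mathcal F)\le n-1.\tag{2}$$
Hence no pocket of $\mathcal F$ contains a black hole, and (1) gives $|W_{\mathcal F}|\le3n(\Delta^2+1)$. Normal forms of $T$ are defined in the same way.

**Lemma 4.** *Both $S$ and $T$ have normal forms. Given the pockets and spots, they can be found in $\Delta^{O(n)}$ time.*

*Proof.* Start with $Q=S$ and $\mathcal F=\emptyset$. We maintain all requirements except (N2). Search for an escape from $(\mathcal F,A_k)$, and stop if there is none. Otherwise, it leads to an outer pocket $C$. If $C$ is full, append it to $\mathcal F$, store the escape, and search again.

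If $C$ is not full, apply Lemma 3. The transferred agent comes from $S'$ or from some $C_i$. In the second case, $C_i$ now has a vacant spot. Moreover, $A_{i-1}$ is still occupied, and all other agents are parked outside $\mathcal F_{i-1}$. We may therefore apply Lemma 3 to the stored escape leading to $C_i$, which takes an agent from $S'$ or from some $C_j$ with $j<i$. Repeating this, we eventually remove an agent from $S'$. We then reset $\mathcal F$ to $\emptyset$ and resume.

There are at most $n$ resets, and by (2) at most $n$ searches between consecutive resets. Each search explores at most
$$\binom{3n(\Delta^2+1)}{n}\le\bigl(3e(\Delta^2+1)\bigr)^n$$
configurations in $G[W_{\mathcal F}]$, each with at most $(\Delta+1)^n$ successors. When applying Lemma 3, we record only its resulting configuration. The total time is $\Delta^{O(n)}$. The same procedure applies to $T$. ∎

Fix a normal form with core $A$. By (N2), all configurations reachable from $A$ alone lie in $W_{\mathcal F}\setminus D_{\mathcal F}$. Two distinct outer pockets $C,C'$ are *linked* if $G[W_{\mathcal F}]$ has a plan from $A'+w$ to $A''+w'$ for some $w\in N(C)$, some $w'\in N(C')$, and some $A',A''$ reachable from $A$. A *class* is a connected component of this relation on the outer pockets.

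**Lemma 5.** *Let $(Q_S,\mathcal F_S)$ and $(Q_T,\mathcal F_T)$ be normal forms of $S$ and $T$, with cores $A_S$ and $A_T$. Then $T$ is reachable from $S$ if and only if:*

1. *$\mathcal F_S=\mathcal F_T$;*
2. *$A_T$ is reachable from $A_S$ in $G[W_{\mathcal F_S}]$; and*
3. *each class of $(Q_S,\mathcal F_S)$ contains equally many agents in $Q_S$ and $Q_T$.*

*Proof.* It suffices to consider plans from $Q_S$ to $Q_T$.

*Sufficiency.* Let $C,C'$ be linked through $w,w',A',A''$. Suppose $C$ has a parked agent and $C'$ has a vacant spot. Choose neighbors $v\in C$ of $w$ and $v'\in C'$ of $w'$. By Lemma 2(b), make $x(v)$ occupied and $x(v')$ vacant.

Move the core to $A'$, and bring the agent on $x(v)$ through $v$ to $w$. Run the linking plan. Then bring the agent on $w'$ through $v'$ to $x(v')$, and return the core from $A''$ to $A_S$. The moves inside pockets are legal because $A'$ and $A''$ contain no door.

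Thus we can transfer one agent between linked pockets. Apply Observation 1 to the spots of a class, joining two spots if their pockets are equal or linked. By condition 3, we can arrange all outer pockets as in $Q_T$. Finally, move the core to $A_T$.

*Necessity.* Fix a plan $\Pi$ from $Q_S$ to $Q_T$. Let $\alpha$ be the set of agents starting on $A_S$, and $\beta$ the set ending on $A_T$. In *every* plan from $Q_S$, the agents of $\alpha$ stay in $W_{\mathcal F_S}\setminus D_{\mathcal F_S}$, by restriction and (N2). Prefixing such a plan with the reverse of $\Pi$ shows likewise that the agents of $\beta$ stay in $W_{\mathcal F_T}\setminus D_{\mathcal F_T}$.

Put $\mathcal E=\mathcal F_S\setminus\mathcal F_T$. Each agent of $\alpha\setminus\beta$ ends $\Pi$ parked in a pocket of $\mathcal E$, so $|\alpha\setminus\beta|\le\operatorname{cap}(\mathcal E)$. On the other hand, exactly $\operatorname{cap}(\mathcal E)$ agents start in these pockets, and they all belong to $\alpha\setminus\beta$. Hence every other agent of $\alpha$ belongs to $\beta$.

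Suppose $\mathcal E\ne\emptyset$, and let $C_i$ be its first member in the order of $\mathcal F_S$. All agents starting on $A_{i-1}$ then belong to $\beta$. The escape in (N1) can be run from $Q_S$ while the other agents stay parked. It brings an agent of $\beta$ to $N(C_i)\subseteq D_{\mathcal F_T}$, a contradiction.

Therefore $\mathcal F_S\subseteq\mathcal F_T$ and $\alpha\subseteq\beta$. By symmetry both are equalities, which gives conditions 1 and 2.

Finally, take an agent $a\notin\alpha$ and restrict $\Pi$ to $\alpha+a$. Whenever $a$ travels through $W_{\mathcal F_S}$ from one outer pocket to another, that part of the plan links the two pockets. So $a$ starts and ends in the same class, which gives condition 3. ∎

### A.3 Proofs of the main statements

*Proof of Lemma 1.* Take normal forms of $S$ and $T$ in $G$, and let $C_i$ belong to the family $\mathcal F$ of either one. The escape in (N1) brings an agent to some $w\in N(C_i)$. It extends to a plan for the whole core, with the remaining agents staying parked. By (N2), $w\notin D_{\mathcal F}$. So all pockets adjacent to $w$ belong to $\mathcal F$, and $w$ is not heavy by (2). Thus $\mathcal F_S\cup\mathcal F_T$ contains no redundant pocket.

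Let $G'$ be the contracted graph, and keep the spots of all untouched pockets. Each new black hole is a pocket with the same neighborhood as the one it replaces. The images of $Q_S$ and $Q_T$ are reachable from $S$ and $T$ in $G'$.

For every $\mathcal F\subseteq\mathcal F_S\cup\mathcal F_T$, the graph $G[W_{\mathcal F}]$ and the neighborhoods of the outer pockets are unchanged. Escapes and links depend only on these data. Hence the images are normal forms in $G'$, and the three conditions of Lemma 5 are the same in both graphs. ∎

*Proof of Theorem 1.* Choose the spots greedily, marking the closed neighborhood of each chosen vertex. This takes linear time, as do finding the heavy vertices and applying Reduction rule 1. The result $G'$ is equivalent by Lemma 1.

Every pocket containing a black hole is redundant. Let $\mathcal R$ be the family of pockets that are not redundant. Each is adjacent to a non-heavy vertex of $N(U)$, so $\operatorname{cap}(\mathcal R)\le2n\Delta(n-1)$. The black holes of $G'$ are at distance two from $U$, and no planet has gained degree. Therefore $V(G')\subseteq N_2[U\cup X_{\mathcal R}]$, and
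$$|V(G')|\le(\Delta^2+1)\bigl(2n+2n\Delta(n-1)\bigr)\le2\Delta(\Delta^2+1)n^2.$$

For the second claim, consider a black hole of $G'$ with neighbors $w_1,\dots,w_d$. Replace it by a path of planets $p_1,\dots,p_{d+3n}$ and the edges $w_ip_i$. This path is a pocket with $n$ spots $p_{d+1},p_{d+4},\dots,p_{d+3n-2}$, so it is redundant. Contracting all these paths gives back $G'$, and Lemma 1 shows equivalence. We have added $O(\Delta^2n^2)$ vertices, and all degrees are at most $\Delta$. ∎

*Proof of Theorem 2.* Compute the spots in linear time and the normal forms by Lemma 4. Condition 2 of Lemma 5 and all links can be determined by searching configurations of at most $n+1$ agents in $G[W_{\mathcal F_S}]$. As in Lemma 4, this takes $\Delta^{O(n)}$ time. ∎

**Remark.** These proofs also apply to Token Sliding. The only simultaneous move we introduce is in Lemma 3. If one agent moves per step, the last step of the escape moves only $a$, so the others have nothing to undo in that step.

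## B Omitted proofs in Section 5

### B.1 Proof of Theorem 3

A *system* is a graph partitioned into nonempty cliques of size at most three, where each vertex has at most two neighbors outside its clique. It is *solvable* if some independent set meets every clique.

A circuit of size $s$ can be converted in polynomial time into a system with $O(s)$ cliques that is solvable exactly when the circuit is satisfiable. To do so, pass to a CNF with at most three literals per clause and three occurrences per variable (Tovey 1984). Then create one clique per clause and join complementary literals. Padding with isolated singleton cliques does not affect solvability.

In the *pebble game* on a directed acyclic graph, a node may receive a pebble when all its in-neighbors carry pebbles. Pebbles may be removed at any time. We use the following theorem.

**Fact** (Paul, Tarjan, and Celoni 1977). *For every $p\ge2$, there is a directed acyclic graph with $O(p\log p)$ nodes and in-degree at most two in which some node cannot be pebbled, from the empty position, using at most $p$ pebbles at a time.*

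**Lemma 6.** *Given polynomial-length advice depending only on $t,m\ge2$, the following can be done in polynomial time. The input consists of systems $\Gamma_1,\dots,\Gamma_t$ with $m$ cliques each and $\Lambda_1,\dots,\Lambda_t$ with $tm$ cliques each. The output is a 1IUMAPF instance with maximum degree at most $49$ and $O(tm\log(tm))$ agents. If at most one $\Gamma_i$ is solvable, the output is a YES-instance exactly when, for some $i$, both $\Gamma_i$ and $\Lambda_i$ are solvable.*

*Proof.* We build a central *pool* that many agents must temporarily leave, and $t$ locked *stores* that may receive them.

**Preparing the pebbling graph.** Apply the Fact with $p=tm$, and keep only the hard node and its ancestors. Replace each node of out-degree $k>1$ by a directed path of $k$ copies. Its incoming arcs enter the first copy, and each outgoing arc leaves a different copy. This does not reduce the number of pebbles needed: regard an original node as pebbled whenever one of its copies is.

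Number the nodes $1,\dots,d$ topologically, so that $d$ is the hard node, and add all arcs $(j-1,j)$. Now all in- and out-degrees are at most three, $d=O(tm\log(tm))$, and pebbling $d$ needs more than $tm$ pebbles.

**The pool.** Introduce *slots* $\lambda_1,\dots,\lambda_t$ and $a_j,b_j$ for $j\in[1,d]$. Put $I_1=\{\lambda_1\}$. For $j>1$, let $I_j$ consist of both slots of every in-neighbor of $j$. The vertices of the pool are the following sets:

- all singletons of slots;
- $\{\lambda_i,\lambda_{i+1}\}$ for $i<t$;
- $I_j+a_j$ and $I_j+b_j$ for $j\in[1,d]$.

Two sets are adjacent if they intersect. Thus agents in the pool stand on pairwise disjoint sets. Each set has at most seven slots and each slot lies in at most eight sets, so degrees are at most 49.

*Game $i$* starts with an agent on every singleton. A move is a step within the pool, the removal of an agent on $\{\lambda_i\}$, or a conflict-free insertion of an agent there. A play is *winning* if at its end no occupied set contains $a_d$. The *deficit* is $2d+t$ minus the current number of agents, and it is never negative. Let $\theta_i$ be the minimum, over winning plays, of the largest deficit during the play. The advice consists of the pool and the numbers $\theta_i$.

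**Claim.** $tm<\theta_i\le2d+t$.

For the upper bound, we empty the pool. First remove the agents on the $\lambda$-slots, in order of distance from $\{\lambda_i\}$. Then remove those on $a_1,b_1,a_2,b_2,\dots$ in this order. The agent on $\{a_j\}$ travels through $I_j+a_j,\{a_{j-1}\},I_{j-1}+a_{j-1},\dots$ to $\{\lambda_1\}$, and on to $\{\lambda_i\}$. The agent on $\{b_j\}$ does the same, starting with $I_j+b_j$.

For the lower bound, consider a winning play. Give each agent a *home* slot inside its current set. Before each step, change the homes one at a time so that each lies in both the current and the next set of its agent. Homes are always distinct, so the number of *free* slots, those that are nobody's home, equals the deficit.

Put a pebble on $j$ whenever $a_j$ or $b_j$ is free. Node $j$ gains a pebble only when an agent gives up one of these slots, say $a_j$, while $b_j$ is another agent's home. Its current set then contains $a_j$, omits $b_j$, and is not a singleton. So this set is $I_j+a_j$, and all slots of $I_j$ were free. Hence every in-neighbor of $j$ is pebbled both before and after the change.

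We obtain a legal pebbling whose number of pebbles never exceeds the deficit. At the end $a_d$ is free, so $d$ is pebbled. This proves the claim.

**Locks.** Let $K_1,\dots,K_m$ be the cliques of $\Gamma_i$. A *lock* consists of $\Gamma_i$, a path $f_1g_1f_2g_2\cdots f_mg_m$, and vertices $e_j$ adjacent to $f_j$ and to all of $K_j$. Agents start on every $e_j$ and $g_j$. The $2m$ cliques $K_j+e_j$ and $\{f_j,g_j\}$ cover the lock, so it never holds more than $2m$ agents.

If $\Gamma_i$ is solvable, the agents can vacate $g_m$. They move from each $e_j$ to a solution vertex, and then from $g_j$ to $f_j$ for $j=1,\dots,m$. Conversely, suppose the lock holds $2m$ agents and $g_m$ is vacant. Then $f_m,f_{m-1},\dots,f_1$ are all occupied and every $e_j$ is vacant, so $\Gamma_i$ is solvable.

**Stores.** Pad $\Lambda_i$ to have cliques $L_1,\dots,L_{\theta_i}$, with the added singletons last. Add a path $c_1\cdots c_{\theta_i}$. Join $c_j$ to all of $L_j$ and, if $j<\theta_i$, to all of $L_{j+1}$. This is store $i$. It starts empty, and its *gate* is $w_i=c_{\theta_i}$.

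If the store holds at least $\theta_i$ agents, it has exactly one in each clique $L_j+c_j$. None is on $c_j$ with $j<\theta_i$, because $c_j$ is adjacent to the whole next clique. Since $\theta_i>tm$, the agents give a solution of $\Lambda_i$.

**The instance.** For each $i$, take store $i$ and *two* locks for $\Gamma_i$. Join $w_i$ to $\{\lambda_i\}$ and to $g_m$ in both locks. Add a path $yxz$, and join $x$ to the two pool sets containing $a_d$. Let $S$ consist of the starting positions in the pool and locks, together with $y$. Let $T=S-y+z$.

Pool vertices that gain an edge had degree at most 43, and all other new vertices have degree at most eight. So the maximum degree is at most 49. There are $2d+t+4tm+1$ agents.

**If $\Gamma_i$ and $\Lambda_i$ are solvable.** Vacate $g_m$ in both locks at $w_i$, and fix a solution $v_j\in L_j$ of the padded system. Simulate an optimal play of game $i$, keeping agents exactly on $v_1,\dots,v_k$ in the store when the deficit is $k$.

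A removal that raises the deficit to $k$ is simulated by the walk $\{\lambda_i\},c_{\theta_i},\dots,c_k,v_k$. This walk does not conflict with $v_1,\dots,v_{k-1}$. An insertion is simulated by the reverse walk. Once the play is won, move the agent on $y$ through $x$ to $z$. Then undo all other moves to reach $T$.

**If a plan exists.** Cut the plan at the first time $x$ is occupied. The agent there came from $y$, since otherwise $y$ would still be occupied. No set containing $a_d$ is occupied at this time.

When a gate $w_i$ is occupied for the first time, at least one of its locks still holds $2m$ agents, and its vertex $g_m$ is vacant. So $\Gamma_i$ is solvable. Hence there is an index $i$ such that no gate other than $w_i$ is used.

The events in the pool now form a winning play of game $i$. Indeed, at most one agent crosses the edge between $\{\lambda_i\}$ and $w_i$ in each step. A departure is a removal followed by a pool step, and an arrival is a pool step followed by an insertion.

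At some time of the plan, the deficit is therefore at least $\theta_i$. The locks cannot hold more agents than they did initially, so store $i$ then holds at least $\theta_i$ agents. Thus $\Lambda_i$ is solvable. Its gate was used, so $\Gamma_i$ is solvable too. ∎

*Proof of Theorem 3.* Suppose the compression exists, where we may assume $\varepsilon\le1$. We first give a nondeterministic polynomial-time test, with polynomial advice, that accepts every unsatisfiable circuit and no uniquely satisfiable circuit.

**Encoding a table.** Let $\varphi$ be a circuit of size $s$ with $\nu\le s$ inputs. Let $t$ be the least power of two with $t\ge s^{3/\varepsilon}$, and identify $[1,t]$ with $\mathbb F_2^{\log_2t}$. For a linear map $h=(h_1,h_2):\mathbb F_2^\nu\to[1,t]^2$ and a table $M\subseteq[1,t]^2$, form systems for the circuits
$$\Gamma_i:\ \varphi(\xi)\wedge[h_1(\xi)=i],\qquad \Lambda_i:\ \varphi(\xi)\wedge[(i,h_2(\xi))\in M].$$
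These circuits have sizes $O(s\log t)$ and $O((s+t)\log t)$. After padding, Lemma 6 applies with $m=O(s\log t)$ and gives an instance with $O(ts\log^2t)$ agents.

Let $\kappa(h,M)$ be its compression. Its length is
$$O(t^{2-\varepsilon}s^2\log^4t)=O(t^{2-\varepsilon/3}\log^4t),$$
which is less than $t^2/2$ for large $s$. Smaller circuits are handled by brute force.

If $\varphi$ has a unique solution $\xi^*$, the instance is positive exactly when $h(\xi^*)\in M$. Therefore
$$\kappa(h,M)=\kappa(h,M')\quad\Longrightarrow\quad h(\xi^*)\notin M\triangle M'.\tag{3}$$

**The test.** Start with a list $L$ containing the empty string. For $k=1,\dots,\nu$, replace each string by its two one-bit extensions, and then repeat the following while $|L|\ge t^2$:

1. Guess a linear map $h$ depending only on the first $k$ coordinates, tables $M,M'$, and a string $u\in L$.
2. Check that $\kappa(h,M)=\kappa(h,M')$ and $h(u)\in M\triangle M'$. Reject if this fails.
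3. Delete $u$ from $L$.

Accept if no string of the final list satisfies $\varphi$. Since $|L|<2t^2$ throughout, the test takes polynomial time. By (3), a prefix of a unique solution is never deleted, so a uniquely satisfiable circuit is never accepted.

A successful guess always exists. Fix $t^2$ strings of $L$. Under a random linear map, each pair collides with probability $t^{-2}$. So some $h$ has fewer than $t^2/2$ colliding pairs among them, and hence $|h(L)|>t^2/2$. There are more than $2^{t^2/2}$ tables contained in $h(L)$, but fewer than $2^{t^2/2}$ possible outputs. Two distinct such tables thus have the same output, and they differ at $h(u)$ for some $u\in L$. Consequently, every unsatisfiable circuit is accepted.

**Removing uniqueness.** Valiant and Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable circuit with $\nu$ inputs uniquely satisfiable with probability $\Omega(1/\nu)$. By a union bound, for each input length there is a polynomial-size set of random strings that contains a successful one for every satisfiable circuit of that length.

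Add these strings to the advice, and accept a circuit if the test accepts all its images. Exactly the unsatisfiable circuits are accepted. Hence $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, which is equivalent to $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. ∎

**Remark.** For Token Sliding, define game $i$ and $\theta_i$ with one moving agent per step. The rest of the proof is unchanged.

### B.2 The Distance-$r$ variant

*Proof of Theorem 4.* We use the AND-composition theorem (Drucker 2015; Bodlaender, Jansen, and Kratsch 2014). Suppose any number of instances of an NP-hard problem can be combined in polynomial time into one instance that is positive exactly when all of them are, with parameter polynomial in the largest input size. Then the target problem has no polynomial compression unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

We compose 3-Coloring on graphs of maximum degree four, which is NP-hard (Garey, Johnson, and Stockmeyer 1976). After adding isolated vertices, let the inputs $H_1,\dots,H_t$ share the vertex set $[1,n]$, with $n\ge2$. Let $H_0$ and $H_{t+1}$ be edgeless.

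**Construction.** *Track* $a\in[1,n]$ has vertices $(a,j,c)$ with *level* $j\in[0,t+1]$ and *color* $c\in[1,3]$. Within a track, join all vertices on consecutive levels. Declare the following pairs *forbidden*:

- **(F1)** $(a,j,c)$ and $(a',j,c)$, where $aa'\in E(H_j)$;
- **(F2)** $(a,j,c)$ and $(a+1,j',c')$, where $|j-j'|\in\{1,2\}$.

Join each forbidden pair by a new path of length $r$, called a *connector*. The neighbors of a track vertex on its connectors are its *exits*. Since $r\ge2$, exits lie off the tracks. Every track vertex has between 1 and 28 exits.

For each pair $(a,j,c)$, $(a+1,j',c')$ with $|j-j'|\le1$, join every exit of the first to every different exit of the second by a new path of length $r-1$. Call these paths *guards*, and omit duplicate edges. The graph is connected, and its degrees are bounded by an absolute constant $\Delta_0$. Set
$$S=\{(a,0,1):a\in[1,n]\},\qquad T=\{(a,t+1,1):a\in[1,n]\}.$$

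**Distances.** Consider a path between two track vertices whose interior is nonempty and avoids the tracks. Either it is a connector, or it contains a whole guard and at least two more edges. In the second case its length is at least $r+1$. Hence two vertices on different tracks are within distance $r$ exactly when they form a forbidden pair.

**Agents travel together.** We claim that in every plan from $S$, agent $a$ stays on track $a$ and all agents share a level. Suppose this holds at level $j$, and consider one step.

Assume agent $a$ moves to an exit, and take an agent $a'\in\{a-1,a+1\}$. If $a'$ also moves to an exit, the two exits are equal or joined by a guard. Otherwise, $a'$ is on its track at a level in $[j-1,j+1]$. An exit of its position is then within distance $r-1$ of agent $a$. In both cases the two agents are within distance $r$, a contradiction.

So all agents remain on their tracks. After the step, the levels of consecutive agents differ by at most two, and (F2) forces them to be equal. This proves the claim.

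A plan to $T$ must visit every level $j$. There, by (F1), the colors of the agents properly color $H_j$. Conversely, proper colorings of all $H_j$ give a plan that advances one level per step. This is the required composition, with parameter $n$. ∎

*Proof of Proposition 1.* Use the construction above with $n=4$ and $t=2k-1$. Let $H_k=K_4$, and let every other $H_j$ be edgeless. This is a NO-instance.

Each track edge, connector, and guard spans a bounded number of levels. The track vertices of levels $k-1,k,k+1$, with the connectors between them, form a connected subgraph. For large $k$, this subgraph is arbitrarily far from $U$. It therefore lies in one component that the rule contracts, whether components are taken in $G-N[U]$ or in $G-N_r[U]$.

All agents can travel from $S$ to level $k-1$, and from $T$ to level $k+1$. Contraction preserves these two plans, since distances through the remaining planets do not decrease. Afterwards, both plans end with all agents on the same black hole. The first plan followed by the reverse of the second solves the reduced instance. ∎
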